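\documentclass[10pt]{article}
\usepackage[hmargin=0.9in,height=9.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemm}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\def\hP{\mathbb{P}}\def\hQ{\mathbb{Q}}\def\hE{\mathbb{E}}\def\hR{\mathbb{R}}
\def\cP{\mathcal{P}}\def\cT{\mathcal{T}}\def\cF{\mathcal{F}}\def\cG{\mathcal{G}}\def\cL{\mathcal{L}}
\def\bF{\mathbf{F}}\def\one{\mathbf{1}}\def\e{\varepsilon}
\def\lo{\underline{\sigma}}\def\hi{\overline{\sigma}}\def\qD{\langle D\rangle}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1:}}
\newcommand{\st}[1]{\smallskip\noindent{\bf #1}}

\begin{document}
\title{\bf On the Admissibility of the Robust Optimal Stopping Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
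\maketitle

\begin{abstract}
The robust optimal stopping problem is solved by the first time $\tau^*$ at which the reward meets its upper Snell envelope. We ask whether $\tau^*$ is admissible: can another rule do as well under every prior and better under one? For the mutually singular priors generated by controlled SDEs, we reduce this question to a constrained stopping problem under a single probability. For a smooth reward, $\tau^*$ is dominated as soon as some volatility gives the reward a positive drift at a point where $\tau^*$ can stop early. When waiting is costly under every volatility, we find the sharp exponent of the trade-off between gain and loss at regular points of the free boundary. For the finite-horizon American put with volatility in $[\lo,\hi]$, the time $\tau^*$ is admissible, but a rule that loses at most $\delta$ against $\tau^*$ under every prior can gain an amount of order $\delta^\alpha$ under some prior, and no more, where
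\[ \alpha=\tfrac12\Big(1-\sqrt{1-\lo^2/\hi^2}\Big). \]

\smallskip\noindent{\bf Keywords:} robust optimal stopping, admissibility, volatility uncertainty, mutually singular probabilities, upper Snell envelope, American put, drawdown.
\end{abstract}

\tableofcontents

\section{Introduction}

We compare the solution of the robust optimal stopping problem with its competitors, prior by prior. Let $\cP$ be a non-dominated set of probabilities on the space of continuous paths, let $Y$ be a reward process and let $Z$ be its upper Snell envelope. Bayraktar and Yao \cite{BY} and Nutz and Zhang \cite{NZ} proved that the first time $\tau^*$ at which $Z$ meets $Y$ satisfies
\begin{equation}\label{value}
\sup_\tau\inf_{\hP\in\cP}\hE_\hP[Y_\tau]=\inf_{\hP\in\cP}\hE_\hP[Y_{\tau^*}]=\inf_{\hP\in\cP}\sup_\tau\hE_\hP[Y_\tau]=Z_0 .
\end{equation}
The proof in \cite{BY} uses the fact that $\tau^*$ comes no later than the optimal stopping time of \emph{any} single prior. If every prior would rather wait, is there one rule that all of them prefer to $\tau^*$? To measure this, set
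\begin{equation}\label{G}
G(\delta):=\sup\Big\{\hE_\hP[Y_\tau-Y_{\tau^*}]:\ \hP\in\cP,\ \ \hE_\hQ[Y_\tau-Y_{\tau^*}]\ge-\delta\ \text{ for all }\hQ\in\cP\Big\},\qquad\delta\ge0 .
\end{equation}
Then $\tau^*$ is admissible, in the sense of statistical decision theory, exactly when $G(0)=0$.

The answer depends on the cost of waiting at the free boundary. If this cost is negative under some volatility, then $G(0)>0$ (Theorem \ref{thm_inad}). For a smooth reward that can be stopped arbitrarily close to maturity, this happens unless the drift of the reward vanishes at the limit point under all volatilities. If the cost is always positive, then near a regular point of the free boundary the gain behaves like $\delta^{\alpha(\kappa)}$ (Theorem \ref{thm_exp}), where
\begin{equation}\label{alpha}
\alpha(\kappa):=\tfrac12\big(1-\sqrt{1-\kappa}\big)
\end{equation}
and $\kappa\in(0,1)$ is the smallest cost of waiting per unit of variance, suitably normalized. For the finite-horizon American put with volatility in $[\lo,\hi]$ we obtain a global result (Theorem \ref{thm_put}):
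\begin{equation}\label{main}
c\,\delta^{\alpha}\le G(\delta)\le C\,\delta^{\alpha},\qquad 0\le\delta\le1,\qquad \alpha=\alpha(\lo^2/\hi^2).
\end{equation}
One might expect the exponent $1/2$, since moving an optimal boundary by $h$ should cost $h^2$ in the worst case and gain $h$ otherwise. The true exponent is always smaller. For $\hi=2\lo$ it is about $0.067$. If the payoff of the put is squared, $\tau^*$ is inadmissible whenever $\hi>\lo$.

The proof has three parts. First, mutual singularity lets the stopper detect at once that the path has left a given model $\hP$, and she can then secure $Z$. The adverse player is therefore left with the choice of a time at which to interrupt her. This turns the constraint in \eqref{G} into a family of constraints under $\hP$ alone (Theorem \ref{thm_red}). Second, we find the order of the constrained problem. The upper bound comes from a differential inequality for the running maximum of the distance to the free boundary, and the lower bound from a rule that stops on a drawdown proportional to this maximum. Third, for the put, we control the constants near maturity, where the free boundary is singular.

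We take $Y$ bounded and continuous. The reduction and the two estimates allow path dependence. Regularity of the free boundary is a hypothesis in Theorem \ref{thm_exp}; it is verified for the put and is not needed in Theorem \ref{thm_inad}. Our rules are stopping times of the right-continuous canonical filtration. This changes neither \eqref{value} nor \eqref{main}, but it is used for exact domination; see Remark \ref{rem_raw}.

\medskip\noindent{\bf Relevant Literature.}
For robust stopping with dominated priors see \cite{KZ,Riedel}. The non-dominated case was solved in \cite{BY,NZ}, and the companion problem with a cooperating controller in \cite{ETZ}. Perninge \cite{Perninge} recently extended the optimality of $\tau^*$ to degenerate path-dependent SDEs. These works judge a rule by its worst case. To our knowledge, the admissibility of $\tau^*$ and the function $G$ have not been studied.

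Optimizing under one prior subject to a worst-case guarantee is an idea of Hodges and Lehmann \cite{HL}. Iancu and Trichakis \cite{IT} observed that worst-case optimal decisions in robust optimization may be dominated, and Abate et al.\ \cite{Abate} study undominated optimal policies for robust Markov decision processes. The problem to which we reduce has the form of a stopping problem with dynamic participation constraints. McClellan \cite{McC} solved such a problem in mechanism design and found a threshold driven by a running extremum; see also Peskir \cite{Peskir} for thresholds of this kind. The test processes in our estimates are perturbations of Az\'ema--Yor martingales \cite{AY}, and one of them is modeled on Lehoczky's drawdown formula \cite{Leh}. Separating priors by the first time their volatilities differ is an idea of Soner, Touzi and Zhang \cite{STZ}, and recovering the driving Brownian motion from the controlled path is a step in \cite{BY}.

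Section \ref{sec_not} fixes the setting. Section \ref{sec_red} states the reduction and Section \ref{sec_est} the two estimates. The results on admissibility are in Section \ref{sec_adm}, and the put is treated in Section \ref{sec_put}. All proofs are given in Section \ref{sec_pf}, apart from one estimate on the put price, which is in the Appendix.

\section{Notation and Preliminaries}\label{sec_not}

Let $\Omega$ be the space of continuous paths $\omega:[0,T]\to\hR^d$ with $\omega(0)=0$, with canonical process $B$, natural filtration $\bF=\{\cF_t\}$ and Wiener measure $\hP_0$. Let $\bF^+$ be the right-continuous version of $\bF$. We write $\cT\subset\cT^+$ for the $[0,T]$-valued stopping times of $\bF$ and $\bF^+$, and call the members of $\cT^+$ \emph{rules}. For $\nu\in\cT^+$, the times
\begin{equation}\label{dyadic}
\nu_n:=2^{-n}\big(\lfloor2^n\nu\rfloor+1\big)\wedge T
\end{equation}
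belong to $\cT$, decrease to $\nu$ and satisfy $\cF^+_\nu\subset\cF_{\nu_n}$. The letters $c,C$ denote positive constants that may change from line to line.

\subsection{The Upper Snell Envelope}

The reward $Y$ is bounded and $\bF$-adapted, with continuous paths. As in \cite{BY}, for each $(t,\omega)$ we are given a set $\cP(t,\omega)$ of laws for the increments of the path after $t$, and $\cP:=\cP(0,\mathbf 0)$. The upper Snell envelope is
\[ Z_t(\omega):=\inf_{\hP\in\cP(t,\omega)}\ \sup_{\tau\in\cT^t}\hE_\hP\big[Y^{t,\omega}_\tau\big]. \]
Here $Y^{t,\omega}$ is the reward along paths that continue $\omega|_{[0,t]}$, and $\cT^t$ is the set of stopping times of the continuation. Clearly $Z$ is bounded, $Z\ge Y$ and $Z_T=Y_T$. Put
\[ \tau^*(\nu):=\inf\{t\ge\nu:Z_t=Y_t\},\qquad\tau^*:=\tau^*(0). \]

\noindent{\bf Standing assumptions.}

\smallskip\noindent{\bf(A0)} $Z$ is $\bF$-adapted and has continuous paths. In particular $\tau^*\in\cT$.

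\smallskip\noindent{\bf(A1)} $\hE_\hP[Z_\nu]\le\hE_\hP[Y_{\tau^*(\nu)}]$ for all $\hP\in\cP$ and $\nu\in\cT^+$.

\smallskip\noindent{\bf(A2)} Let $\hP\in\cP$, $\e>0$, and let $\theta\in\cT$ take finitely many values in $(0,T]$. Then some $\hQ\in\cP$ agrees with $\hP$ on $\cF_\theta$ and satisfies $\hE_\hQ[\one_AY_\tau]\le\hE_\hP[\one_AZ_\theta]+\e$ for all $A\in\cF_\theta$ and all $\tau\in\cT$ with $\tau\ge\theta$.

\smallskip
Setting $\nu=T$ off an event $A\in\cF^+_\nu$ shows that (A1) also holds with a factor $\one_A$ on both sides. By \eqref{dyadic}, the inequality in (A2) extends to $\tau\in\cT^+$, and \eqref{value} holds with $\tau$ ranging over $\cT^+$. A rule $\tau$ is \emph{optimal} if $\inf_{\hP\in\cP}\hE_\hP[Y_\tau]=Z_0$.

\begin{lemm}\label{lem_BY}
The hypotheses of \cite[Theorem 5.1]{BY} imply {\rm(A0)--(A2)}.
\end{lemm}

\subsection{Controlled SDEs}

Let $U$ be a nonempty bounded Borel set of symmetric positive definite $d\times d$ matrices. Let $b(t,\omega,u)$ be jointly measurable and progressive, with $|b(t,\omega,u)-b(t,\omega',u)|\le C\sup_{s\le t}|\omega(s)-\omega'(s)|$ and $|b(t,\mathbf0,u)|\le C$. A \emph{control} is a $U$-valued process $\mu$ that is progressive for the $\hP_0$-augmentation of $\bF$. After a change on a $dt\times d\hP_0$-null set it is $\bF$-predictable. Let $\hP^\mu$ be the law of the solution of
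\begin{equation}\label{SDE}
X^\mu_t=\int_0^tb(s,X^\mu,\mu_s)\,ds+\int_0^t\mu_s\,dB_s\quad\text{under }\hP_0,
\end{equation}
and let $\cP_U$ be the set of these laws. The sets $\cP_U(t,\omega)$ are defined by starting the equation from $(t,\omega)$.

Suppose that $Y$ is uniformly continuous in $(t,\omega)$. When $U$ consists of all positive definite matrices in a ball, the hypotheses of Lemma \ref{lem_BY} are verified in \cite[Proposition 6.3]{BY}. That proof only shifts and concatenates controls. Both operations preserve the range $U$, so (A0)--(A2) hold for every class $\cP_U$.

The quadratic variation of $B$ can be computed path by path \cite{Kar}. Take the square root of its left derivative whenever this exists and lies in $U$, and a fixed element of $U$ otherwise. This gives an $\bF$-progressive process $\widehat\mu$ such that
\begin{equation}\label{muhat}
\widehat\mu(X^\mu)=\mu\quad dt\times d\hP_0\text{-a.e., for every control }\mu .
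\end{equation}

\subsection{Loss and Gain}

\begin{definition}
A rule $\tau$ \emph{dominates} $\tau^*$ if $\hE_\hP[Y_\tau]\ge\hE_\hP[Y_{\tau^*}]$ for all $\hP\in\cP$, with strict inequality for some $\hP$. If no rule does so, $\tau^*$ is \emph{admissible}. The \emph{loss} of a rule is
\[ \ell(\tau):=\sup_{\hQ\in\cP}\hE_\hQ[Y_{\tau^*}-Y_\tau]. \]
For $A\in\cF_{\tau^*}$ and $\delta\ge0$, the \emph{gain on $A$} is
\[ G_A(\delta):=\sup\big\{\hE_\hP[\one_A(Y_\tau-Y_{\tau^*})]:\ \hP\in\cP,\ \tau\in\cT^+,\ \tau\ge\tau^*,\ \ell(\tau)\le\delta\big\}. \]
\end{definition}

By (A1), $\tau^*(\tau)$ is at least as good as $\tau$ under every prior. Hence $G_\Omega$ is the function $G$ of \eqref{G}, and in upper bounds we may assume that $Z_\tau=Y_\tau$.

\begin{rem}\label{rem_raw}
If $\tau\in\cT^+$ and $h>0$, then $(\tau+h)\wedge T\in\cT$. For $\cP_U$ and uniformly continuous $Y$, this delay changes the expected reward by an amount that tends to $0$ with $h$, uniformly in the prior. So our estimates for $\delta>0$ also hold within $\cT$. Within $\cT$, inadmissibility gives a fixed gain at an arbitrarily small loss.
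\end{rem}

\section{Reduction to a Single Probability}\label{sec_red}

Suppose for a moment that some $\hP^*\in\cP$ dominates all priors, attains the infimum defining $Z_0$, and has $\tau^*$ as its a.s.\ unique optimal stopping time. Then every optimal rule equals $\tau^*$ under every prior, and $\tau^*$ is admissible. This argument fails for singular priors. We use the following strong form of singularity, which we assume from now on.

\smallskip\noindent{\bf(O)} Each $\hP\in\cP$ has an \emph{alarm time}: a rule $\chi_\hP$ with $\hP(\chi_\hP=T)=1$ and the following property. For every $\hQ\in\cP$ there is a rule $\theta$ such that the law of $(\chi_\hP,B_{\cdot\wedge\chi_\hP})$ under $\hQ$ equals the law of $(\theta,B_{\cdot\wedge\theta})$ under $\hP$.

\begin{prop}\label{prop_O}
Every class $\cP_U$ satisfies {\rm(O)}.
\end{prop}

Given $\hP\in\cP$ and a rule $\rho$, define
\[ \rho^\hP:=\tau^*(\rho\wedge\chi_\hP). \]
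This rule waits for $\rho$ or for the alarm, whichever comes first, and then stops at the next contact. If $Z_\rho=Y_\rho$, then $\rho^\hP=\rho$ $\hP$-a.s. In general (A1) gives
\begin{equation}\label{gain}
\hE_\hP[\one_AY_{\rho^\hP}]\ge\hE_\hP[\one_AZ_\rho],\qquad A\in\cF^+_\rho .
\end{equation}

\begin{thm}\label{thm_red}
Let $\nu=0$ or $\nu=\tau^*$. For every $\hP\in\cP$ and every rule $\rho\ge\nu$,
\begin{equation}\label{red}
\inf_{\hQ\in\cP}\hE_\hQ[Y_\rho-Z_\nu]\ \le\inf_{\theta\in\cT^+,\ \nu\le\theta\le\rho}\hE_\hP[Z_\theta-Z_\nu]\ \le\ \inf_{\hQ\in\cP}\hE_\hQ[Y_{\rho^\hP}-Z_\nu].
\end{equation}
\end{thm}

The two choices of $\nu$, together with \eqref{gain}, give the two parts of the following result.

\begin{cor}\label{cor_red}
{\rm(1)} A rule $\rho$ with $Z_\rho=Y_\rho$ agrees $\hP$-a.s.\ with an optimal rule if and only if $\hE_\hP[Z_\theta]\ge Z_0$ for all rules $\theta\le\rho$.

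\noindent{\rm(2)} $G_A(\delta)$ is the supremum of $\hE_\hP[\one_A(Z_\rho-Z_{\tau^*})]$ over all $\hP\in\cP$ and all rules $\rho\ge\tau^*$ such that
\begin{equation}\label{constraint}
\hE_\hP[Z_\theta-Z_{\tau^*}]\ge-\delta\quad\text{for all rules $\theta$ with }\tau^*\le\theta\le\rho .
\end{equation}
In particular, $\tau^*$ is inadmissible if and only if some pair $(\hP,\rho)$ satisfies \eqref{constraint} with $\delta=0$ and with strict inequality at $\theta=\rho$.
\end{cor}

\section{The Trade-off at a Quadratic Contact}\label{sec_est}

We now estimate the problem in Corollary \ref{cor_red} (2), with the origin of time moved to $\tau^*$. In this section $Y\le Z$ are any bounded continuous adapted processes on a probability space with a filtration $\{\cG_t\}$ that satisfies the usual conditions. All stopping times are bounded.

Let $\zeta$ be a stopping time and let $D$ be a continuous semimartingale on $[0,\zeta]$, with $D_0=0$ and with $D$ and $\qD$ bounded. It plays the role of a signed distance to the free boundary. We assume that
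\[ D-\int_0^\cdot m\,d\qD\qquad\text{and}\qquad Y+\int_0^\cdot k\,d\qD \]
are martingales on $[0,\zeta]$ for some bounded progressive processes $m$ and $k$. Thus $k$ is the cost of waiting per unit of variance of $D$. We also assume that, for some $L>0$,
\begin{gather}
\big|Z-Y-(D^+)^2\big|\le L(D^+)^3\quad\text{on }[0,\zeta],\label{contact}\\
\hP(\theta=\zeta)\le L^2\,\hE\big[\qD_\theta\big]\quad\text{for all stopping times }\theta\le\zeta.\label{exit}
\end{gather}
Fix $\kappa\in(0,1)$ and let $\alpha=\alpha(\kappa)$ be given by \eqref{alpha}.

\begin{prop}\label{prop_up}
Assume that $m\le L$ and $k\ge(\kappa-L|D|)\vee\frac\kappa2$ on $[0,\zeta]$. Let $\delta,\Gamma\ge0$, and let $\rho$ be a stopping time with $Z_\rho=Y_\rho$ such that
\[ \hE[Z_\theta-Z_0]\ge-\delta\quad\text{and}\quad\hE[Y_\rho-Y_\theta\,|\,\cG_\theta]\le\Gamma\qquad\text{for all stopping times }\theta\le\rho. \]
Then $\hE[Y_\rho-Y_0]\le C\,\Gamma\,(L^2\delta)^\alpha$, where $C$ depends only on $\kappa$.
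\end{prop}

\begin{prop}\label{prop_low}
Assume that $|m|\le L$ and $k\le\kappa+L|D|$ on $[0,\zeta]$. There are $c,\delta_0>0$, depending only on $\kappa$ and $L$, such that for every $\delta\in(0,\delta_0]$ some stopping time $\rho\le\zeta$ satisfies
\[ \hE[Z_\rho-Z_0]\ge c\,\delta^\alpha\quad\text{and}\quad\hE[Z_\theta-Z_0\,|\,\cG_0]\ge-\delta\quad\text{for all stopping times }\theta\le\rho. \]
\end{prop}

To leading order, this $\rho$ is the first time that $D$ falls by $M/(2\alpha)$ below $M_t:=\sqrt\delta\vee\sup_{s\le t}D_s$.

\section{Admissibility of the Robust Optimal Stopping Time}\label{sec_adm}

Let $\cP=\cP_U$. Assume that the drift has the form $b(t,\omega(t),u)$, is bounded, and is Lipschitz in $(t,x)$ uniformly in $u$. Let $Y_t=g(t,B_t)$ with $g$ bounded and uniformly continuous. Then $Z_t=v(t,B_t)$, where $v(t,x)$ is the upper value of the game started at $(t,x)$. Write
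\[ \cL^u:=\partial_t+b(t,x,u)\cdot\nabla+\tfrac12{\rm tr}(u^2\nabla^2). \]
For a Borel set $N\subset[0,T]\times\hR^d$ put $A_N:=\{(\tau^*,B_{\tau^*})\in N\}$. A point is \emph{reachable} if each of its neighborhoods $N$ has $\hP(A_N)>0$ for some $\hP\in\cP$.

\begin{thm}\label{thm_inad}
The time $\tau^*$ is inadmissible in each of the following cases.

\noindent{\rm(1)} There is a reachable point $(t,x)$ with $t<T$ such that $g$ is $C^{1,2}$ near $(t,x)$ and $\cL^ug(t,x)>0$ for some $u\in U$.

\noindent{\rm(2)} There are reachable points $(t_n,x_n)\to(T,x)$ with $t_n<T$ such that $g$ is $C^{1,2}$ near $(T,x)$ and $\cL^ug(T,x)\ne0$ for some $u\in U$.
\end{thm}

We turn to points at which waiting is costly under every volatility.

\begin{definition}
A point $z_0\in(0,T)\times\hR^d$ is \emph{regular} if, near $z_0$, the function $g$ is $C^3$ and
\[ v-g=(\psi^+)^2+O\big((\psi^+)^3\big) \]
for some $\psi\in C^{1,2}$ such that $\nabla\psi$ is Lipschitz, $\psi(z_0)=0$ and $\nabla\psi(z_0)\ne0$. For $z$ near $z_0$, the \emph{cost of waiting} is
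\[ k(z,u):=\frac{-\cL^ug(z)}{|u\nabla\psi(z)|^2}. \]
\end{definition}

\begin{thm}\label{thm_exp}
Let $z_0$ be regular, let $\Sigma:=\{\psi=0\}$ and let $\kappa\in(0,1)$. The following hold for every sufficiently small neighborhood $N$ of $z_0$.

\noindent{\rm(1)} If $U$ is compact and $k(z,u)\ge\kappa$ for all $u\in U$ and all $z\in\Sigma$ near $z_0$, then
\[ G_{A_N}(\delta)\le C\delta^{\alpha(\kappa)},\qquad\delta\ge0. \]
{\rm(2)} If $z_0$ is reachable and some $u\in U$ satisfies $k(z,u)\le\kappa$ for all $z\in\Sigma$ near $z_0$, then
\[ G(\delta)\ge G_{A_N}(\delta)\ge c\,\delta^{\alpha(\kappa)},\qquad0\le\delta\le1. \]
\end{thm}

\begin{rem}
{\rm(1)} Let $U$ be compact, let $z_0$ be regular and reachable, and set $\kappa_0:=\inf_uk(z_0,u)$. If $\kappa_0<0$, then $\tau^*$ is inadmissible. If $\kappa_0=0$, then $G(\delta)/\delta^\e\to\infty$ as $\delta\downarrow0$, for every $\e>0$. If $0<\kappa_0<1$, the upper and lower limits of $\log G_{A_N}(\delta)/\log\delta$ as $\delta\downarrow0$ both tend to $\alpha(\kappa_0)$ as $N$ shrinks to $z_0$.

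\noindent{\rm(2)} Suppose in addition that $v$ is $C^{1,2}$ up to $\Sigma$ on the continuation side and solves $\inf_u\cL^uv=0$ there. On $\Sigma$ we have $\cL^uv=(1-k)|u\nabla\psi|^2$, so $\sup_uk(z_0,u)=1$. Thus $\kappa_0$ is the ratio of the smallest cost of waiting to the largest.
\end{rem}

\section{Example: American Puts under Volatility Uncertainty}\label{sec_put}

Let $d=1$, $r>0$, $U=[\lo,\hi]$ with $0<\lo<\hi$, and $b=r-u^2/2$. The log-price is $X=X_0+B$, the price is $S=e^X$, and we normalize the strike to $1$:
\[ Y_t=e^{-rt}(1-S_t)^+ . \]
We write $\hP^\sigma$ for the prior with constant volatility $\sigma$. Let $V(t,x)$ be the Black--Scholes price of the American put at volatility $\lo$, as a function of the log-price, and let $\beta(t)<0$ be its exercise boundary. We use the following known facts.

\smallskip\noindent{\bf(F1)} $V$ is continuous, nonincreasing in $t$, and convex and nonincreasing as a function of $e^x$. For $t<T$, we have $V>(1-e^x)^+$ exactly when $x>\beta(t)$. In this region $V$ is smooth and solves
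\begin{equation}\label{BS}
V_t+\tfrac12\lo^2(V_{xx}-V_x)+rV_x-rV=0 .
\end{equation}
The derivative $V_x$ is continuous across $\beta$, and the weak derivatives $V_t,V_{xx}$ are locally bounded on $[0,T)\times\hR$. See \cite[Section 25]{PS} and \cite{JLL}.

\smallskip\noindent{\bf(F2)} $\beta$ is nondecreasing and $C^1$ on $[0,T)$; see \cite{PS,CC}.

\smallskip\noindent{\bf(F3)} $-\beta(T-h)\sim\lo\sqrt{h\log(1/h)}$ as $h\downarrow0$; see \cite{BBRS}.

\smallskip
By convexity, $Z_t=e^{-rt}V(t,X_t)$, as in \cite{EJS}; we recall the argument in the proof. So $\tau^*$ is the Black--Scholes exercise time at the lowest volatility.

\begin{thm}\label{thm_put}
Let $X_0>\beta(0)$, $\sigma\in(\lo,\hi]$ and $\alpha=\frac12\big(1-\sqrt{1-\lo^2/\sigma^2}\big)$. There are $c,C>0$ with the following properties.

\noindent{\rm(1)} Every rule $\tau$ and every control $\mu\le\sigma$ satisfy $\hE_{\hP^\mu}[Y_\tau-Y_{\tau^*}]\le C\,\ell(\tau)^\alpha$.

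\noindent{\rm(2)} For every $\delta\in(0,1]$ there is $\tau\in\cT$ with $\ell(\tau)\le\delta$ and $\hE_{\hP^\sigma}[Y_\tau-Y_{\tau^*}]\ge c\,\delta^\alpha$.

\noindent{\rm(3)} There is an optimal rule $\tau$ with $\hE_{\hP^\sigma}[Y_\tau]>\hE_{\hP^\sigma}[Y_{\tau^*}]$.

\noindent In particular, taking $\sigma=\hi$ shows that $\tau^*$ is admissible and that \eqref{main} holds.
\end{thm}

By part (3), $\tau^*$ is not the best optimal rule for any constant volatility above $\lo$. Its admissibility rests on the linearity of the payoff in the exercise region, as the next result shows.

\begin{prop}\label{prop_sq}
In the same market let $S_0>1$ and $Y_t=e^{-rt}\big((1-S_t)^+\big)^2$. Then $\tau^*$ is inadmissible.
\end{prop}

\section{Proofs}\label{sec_pf}

\subsection{Proofs of the results in Sections \ref{sec_not} and \ref{sec_red}}

\pf{Lemma \ref{lem_BY}} Property (A0) is \cite[Proposition 4.2]{BY}.

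The problem started at $(t,\omega)$ inherits the hypotheses of \cite[Theorem 5.1]{BY}, so \eqref{value} holds for it. By hypothesis (P1) of \cite{BY}, almost all conditional laws of $\hP\in\cP$ given $\cF_t$ belong to the sets $\cP(t,\omega)$. Hence $Z_t\le\hE_\hP[Y_{\tau^*(t)}|\cF_t]$ a.s. Let $\nu\in\cT^+$ and $A:=\{Z_\nu>Y_\nu\}$. Summing over the values of $\nu_n$ in \eqref{dyadic} gives $\hE_\hP[\one_AZ_{\nu_n}]\le\hE_\hP[\one_AY_{\tau^*(\nu_n)}]$. On $A$ we have $\tau^*(\nu_n)=\tau^*(\nu)$ for large $n$, and off $A$ we have $Y_{\tau^*(\nu)}=Z_\nu$. Bounded convergence yields (A1).

For (A2) we use the backward pasting from step 2a of the proof of \cite[Theorem 5.1]{BY}. Let $t_1<\dots<t_n$ be the values of $\theta$ below $T$. Fix a rational radius at which the moduli $\rho_0,\widehat\rho_0,\rho_1$ of \cite{BY} are smaller than $\e$. Choose finitely many disjoint sets $A^i_j\in\cF_{t_i}$ that cover $\{\theta<T\}$ up to $\hP$-probability $\e$, with $A^i_j$ contained in $\{\theta=t_i\}$ and in a ball of that radius, for the uniform norm on $[0,t_i]$, around a path $\omega^i_j$. Choose $\hP^i_j\in\cP(t_i,\omega^i_j)$ that is $\e$-optimal for $Z_{t_i}(\omega^i_j)$.

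Starting from $\hP$, apply the weak pasting hypothesis (P2) of \cite{BY} with these data at $t_n,\dots,t_1$ in turn, and call the result $\hQ$. The step at $t_i$ changes the measure neither on $\cF_{t_i}$ nor outside $\bigcup_jA^i_j$. So $\hQ=\hP$ on $\cF_\theta$, and (P2)(ii) gives
\[ \hE_\hQ[\one_{A\cap A^i_j}Y_\tau]\le\hE_\hP[\one_{A\cap A^i_j}(Z_{t_i}+4\e)],\qquad A\in\cF_\theta,\ \tau\ge\theta . \]
Summing proves (A2) with $(4+2\sup|Y|)\e$ in place of $\e$. \qed

\pf{Proposition \ref{prop_O}} Fix $\hP=\hP^\mu$ with $\mu$ predictable, and let $\mu'$ denote an arbitrary control.

\st{1)} {\it We reconstruct the driving Brownian motion, together with a process that signals when the reconstruction may fail.}

Set $\widetilde B:=B-\int_0^\cdot b(s,B,\widehat\mu_s)ds$. By \eqref{muhat}, $\widetilde B(X^{\mu'})=\int_0^\cdot\mu'dB$. Truncating $\widehat\mu^{-1}$ and approximating, choose bounded simple $\bF$-predictable processes $J^n$ with $\hE_\hP\int_0^T|J^n_s\widehat\mu_s-I|^2ds\le4^{-n}$. The integrals $W^n:=\int_0^\cdot J^nd\widetilde B$ are defined path by path. Let $W:=\limsup_nW^n$ coordinatewise, with infinite values replaced by $0$, and let
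\[ \Xi_t:=\sum_n2^n\int_0^t|J^n_s\widehat\mu_s-I|^2ds . \]
Then $\Xi_T<\infty$ $\hP$-a.s. Under $\hP_0$, the martingale $W^n(X^{\mu'})-B$ has quadratic variation at most $2^{-n}\Xi_t(X^{\mu'})$ at time $t$. So for every $j$,
\[ \hP_0\Big(\sup_{s\le t}\big|W^n_s(X^{\mu'})-B_s\big|\ge\tfrac1n,\ \Xi_t(X^{\mu'})\le j\Big)\le jn^22^{-n}. \]
By the Borel--Cantelli lemma,
\begin{equation}\label{W}
W(X^{\mu'})=B\ \text{ on }[0,t],\qquad\hP_0\text{-a.s.\ on }\{\Xi_t(X^{\mu'})<\infty\}.
\end{equation}

\st{2)} {\it We compare the observed volatility with the predicted one.}

Since $\mu$ is predictable, $\mu_t=\Phi\big(t,(B_q\one_{\{q<t\}})_q\big)$ for a Borel map $\Phi$ with values in $U$, where $q$ runs over the rationals in $[0,T]$. Put $\widetilde\mu_t:=\Phi\big(t,(W_q\one_{\{q<t\}})_q\big)$ and
\[ \chi:=\inf\Big\{t:\ \Xi_t=\infty\ \text{ or }\int_0^t|\widehat\mu_s-\widetilde\mu_s|\,ds>0\Big\}\wedge T. \]
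Both processes in this definition are adapted and nondecreasing, so $\chi\in\cT^+$. Taking $\mu'=\mu$ in \eqref{W} shows that $\chi=T$ $\hP$-a.s.\ and that $X^\mu$ generates the augmented Brownian filtration.

For general $\mu'$, the time $\vartheta:=\chi(X^{\mu'})$ is a stopping time of that filtration. Hence $\vartheta=\theta(X^\mu)$ a.s.\ for some $\theta\in\cT^+$. By \eqref{muhat} and \eqref{W},
\[ \mu'=\widehat\mu(X^{\mu'})=\widetilde\mu(X^{\mu'})=\mu\quad\text{a.e.\ on }[0,\vartheta]. \]
Gronwall's inequality gives $X^{\mu'}=X^\mu$ on $[0,\vartheta]$. Thus $\chi$ is an alarm time for $\hP$. \qed

\pf{Theorem \ref{thm_red}} {\bf1)} Let $\nu\le\theta\le\rho$ and define $\theta_n$ as in \eqref{dyadic}. Let $\hQ_n$ be given by (A2) for $\hP$, $\theta_n$ and $\e=1/n$. The event $\{\rho<\theta_n\}$ and the variables $Y_{\rho\wedge\theta_n}$ and $Z_\nu$ are $\cF_{\theta_n}$-measurable. Applying (A2) to $\rho\vee\theta_n$, we get
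\[ \hE_{\hQ_n}[Y_\rho-Z_\nu]\le\hE_\hP\big[\one_{\{\rho<\theta_n\}}Y_\rho+\one_{\{\rho\ge\theta_n\}}Z_{\theta_n}-Z_\nu\big]+\tfrac1n\le\hE_\hP[Z_{\rho\wedge\theta_n}-Z_\nu]+\tfrac1n . \]
The right side tends to $\hE_\hP[Z_\theta-Z_\nu]$. This proves the first inequality.

\st{2)} Write $\chi=\chi_\hP$ and $\nu':=(\rho\wedge\chi)\vee\nu$. Since $\nu\le\tau^*$, we have $\rho^\hP=\tau^*(\nu')$. Since $\nu\le\rho$, we have $Z_{\nu'}-Z_\nu=Z_{\rho\wedge\chi}-Z_{\nu\wedge\chi}$. This is a Borel function of $(\chi,B_{\cdot\wedge\chi})$, because every rule $\tau$ satisfies $\tau(\omega)\wedge t=\tau(\omega(\cdot\wedge t))\wedge t$. Given $\hQ\in\cP$, let $\theta$ be as in (O). By (A1) and (O),
\[ \hE_\hQ[Y_{\rho^\hP}-Z_\nu]\ge\hE_\hQ[Z_{\rho\wedge\chi}-Z_{\nu\wedge\chi}]=\hE_\hP[Z_{\rho\wedge\theta}-Z_{\nu\wedge\theta}]=\hE_\hP[Z_{(\rho\wedge\theta)\vee\nu}-Z_\nu]. \]
As $(\rho\wedge\theta)\vee\nu$ lies between $\nu$ and $\rho$, the second inequality follows. \qed

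\subsection{Proofs of the results in Section \ref{sec_est}}

Replacing $(D,Y,Z,\delta,\Gamma)$ by $(LD,L^2Y,L^2Z,L^2\delta,L^2\Gamma)$, we may assume that $L=1$. In this subsection all constants depend only on $\kappa$. Set
\[ \lambda:=\sqrt{1-\kappa},\qquad y:=\frac1{1-\lambda}=\frac1{2\alpha},\qquad\gamma:=y-1>0. \]
Direct computation gives
\begin{equation}\label{id}
y^2-\frac1\kappa=\frac{2\gamma}\kappa,\qquad\kappa y=2-2\alpha .
\end{equation}

\pf{Proposition \ref{prop_up}} Let $M_t:=\sup_{s\le t}D_s$. We consider levels $x\in(0,x_0]$, where $x_0<1$ is a small constant. Define
\[ \nu_x:=\inf\{t:D_t\ge x\}\wedge\zeta\wedge\rho,\qquad p(x):=\hP(M_{\zeta\wedge\rho}\ge x),\qquad\phi(x):=\hE[M_{\nu_x}^2]=2\int_0^xsp(s)\,ds. \]

\st{1)} {\it The constraint at $\nu_x$ bounds the expected cost of waiting.}

Let $q(x):=\hE[Y_0-Y_{\nu_x}]=\hE\int_0^{\nu_x}k\,d\qD\ge0$. Since $k\ge\kappa/2$, \eqref{exit} gives $\hP(\nu_x=\zeta)\le2q(x)/\kappa$. Hence
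\begin{equation}\label{survive}
\hP(\nu_x<\rho)\le p(x)+2q(x)/\kappa .
\end{equation}
By \eqref{contact}, $Z_0=Y_0$ and $Z_{\nu_x}-Y_{\nu_x}\le x^2(1+x)$. This difference vanishes on $\{\nu_x=\rho\}$. So the inequality $\hE[Z_{\nu_x}-Z_0]\ge-\delta$ implies $q(x)\le\delta+x^2(1+x)\big(p(x)+2q(x)/\kappa\big)$. For $x_0$ small it follows that
\begin{equation}\label{cost}
q(x)\le2\delta+(1+Cx)\,x^2p(x).
\end{equation}

\st{2)} {\it Reaching the level $x$ requires a minimal expected cost.}

Let $F:=D+\gamma M$. On the support of $dM$ we have $F=yM$, so It\^o's formula gives
\[ d(F^+)^2=2F^+dD+\one_{\{F>0\}}d\qD+\gamma y\,d(M^2). \]
Up to time $\nu_x$ we have $F^+\le yx$, and $|D|\le yx$ wherever $F>0$. Also $F_{\nu_x}=yx$ on $\{M_{\zeta\wedge\rho}\ge x\}$. Using $m\le1$, then $k\ge\kappa-yx$ on $\{F>0\}$ and $k\ge0$ elsewhere, we obtain
\begin{equation}\label{maximal}
y^2x^2p(x)\le(1+2yx)\,\hE\int_0^{\nu_x}\one_{\{F>0\}}d\qD+\gamma y\,\phi(x)\le\frac{1+2yx}{\kappa-yx}\,q(x)+\gamma y\,\phi(x).
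\end{equation}

\st{3)} {\it We integrate the resulting differential inequality.}

By \eqref{cost}, \eqref{maximal} and the first identity in \eqref{id}, there is $C_1>0$ such that
\[ \Big(\frac{2\gamma}\kappa-Cx\Big)x^2p(x)\le\gamma y\,\Phi(x),\qquad\text{where }\Phi:=\phi+C_1\delta . \]
For $x_0$ small, the second identity in \eqref{id} turns this into
\begin{equation}\label{ode}
2x^2p(x)\le(2-2\alpha+Cx)\,\Phi(x),\qquad0<x\le x_0 .
\end{equation}
The left side equals $x\Phi'(x)$ for a.e.\ $x$. Let $0<\delta\le x_0^2$. Since $\Phi(\sqrt\delta)\le(1+C_1)\delta$, integrating $\Phi'/\Phi$ from $\sqrt\delta$ to $x_0$ gives
\[ \Phi(x_0)\le C\delta\,\big(x_0/\sqrt\delta\big)^{2-2\alpha}\le C\delta^\alpha . \]
Now \eqref{ode}, \eqref{cost} and \eqref{survive} show in turn that $p(x_0)$, $q(x_0)$ and $\hP(\nu_{x_0}<\rho)$ are at most $C\delta^\alpha$. Therefore
\[ \hE[Y_\rho-Y_0]=-q(x_0)+\hE[Y_\rho-Y_{\nu_{x_0}}]\le\Gamma\,\hP(\nu_{x_0}<\rho)\le C\,\Gamma\delta^\alpha . \]
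The case $\delta=0$ follows by letting $\delta\downarrow0$. For $\delta>x_0^2$ the bound $\hE[Y_\rho-Y_0]\le\Gamma$ is enough. \qed

\pf{Proposition \ref{prop_low}} Let $K:=13y/\lambda$, and choose $x_0>0$ with $Kx_0\le\lambda/2$ and $yx_0\le1/4$. For $0<s\le x_0$ set
\[ \lambda(s):=\lambda-Ks,\qquad w(s):=\frac s{1-\lambda(s)}\in(s,ys]. \]
Let $x\in(0,x_0]$ be a level to be fixed below, and let $\e:=\sqrt\delta<x$. Define
\[ M_t:=\e\vee\sup_{s\le t}D_s,\qquad\Delta:=M-D,\qquad\rho:=\inf\{t:\ \Delta_t\ge w(M_t)\ \text{ or }\ D_t\ge x\}\wedge\zeta . \]
On $[0,\rho]$ we have $0\le\Delta\le w(M)\le yM$ and $|D|\le yM\le1/4$.

\st{1)} {\it The constraint holds.}

Consider
\[ \Pi:=D^2-2|D|^3-\lambda(M)^2\Delta^2 \]
as a function of $(D,M)$. Its derivative in $M$ vanishes where $\Delta=0$, and $dM$ is carried by this set. On $[0,\rho]$ we have $|\Pi_D|\le6yM$ and
\[ \tfrac12\Pi_{DD}=1-6|D|-\lambda(M)^2\ge\kappa+K\lambda M-6yM . \]
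Hence the drift of $Y+\Pi$ with respect to $d\qD$ is
\[ -k+m\Pi_D+\tfrac12\Pi_{DD}\ge(K\lambda-13y)M=0 . \]
So $Y+\Pi$ is a submartingale on $[0,\rho]$, and $\Pi_0\ge-\e^2=-\delta$.

We claim that $Z-Y\ge\Pi+(D^+)^3$ on $[0,\rho]$. Where $D>0$, this follows from \eqref{contact}. Where $D\le0$, the inequality $\Delta\le w(M)$ gives $|D|=\Delta-M\le\lambda(M)\Delta$, so $\Pi\le0$. This proves the claim. As $Z_0=Y_0$, we conclude that for all $\theta\le\rho$,
\begin{equation}\label{sub}
\hE[Z_\theta-Z_0\,|\,\cG_0]\ge-\delta+\hE\big[(D_\theta^+)^3\,\big|\,\cG_0\big].
\end{equation}

\st{2)} {\it The level $x$ is reached with probability at least $c\,\delta^\alpha$.}

Since $1/w(s)=2\alpha/s+K$, the equation $f'/f=2/(1-e^{-2w})$ has an increasing solution with $cs^{2\alpha}\le f(s)\le Cs^{2\alpha}$ on $(0,x_0]$. Put
\[ H:=f(M)\,\frac{e^{-2\Delta}-e^{-2w(M)}}{1-e^{-2w(M)}} . \]
By the choice of $f$, the derivative $H_M$ vanishes where $\Delta=0$. Moreover $H_{DD}=2H_D>0$ and $m\ge-1$. So $H$ is a submartingale on $[0,\rho]$, with $0\le H\le f(M)$. As $\Delta_0=\e\le(1-\lambda/2)w(\e)$, we have
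\[ \overline H:=\hE[H_\rho]\ge H_0\ge c\,\e^{2\alpha}=c\,\delta^\alpha . \]
When $D$ first reaches a level $s\in(\e,x]$, the value of $H$ is $f(s)$. Doob's inequality gives $\hP(M_\rho\ge s)\le C\overline Hs^{-2\alpha}$. By the last display this bound also holds for $s\le\e$. Integrating, $\hE[M_\rho^2]\le C\overline Hx^{2-2\alpha}$.

Next, $\hE[D_\rho^2]=\hE\int_0^\rho(1+2Dm)\,d\qD\ge\frac12\hE[\qD_\rho]$. With \eqref{exit} this yields
\[ \hP(\rho=\zeta)\le2y^2\,\hE[M_\rho^2]\le C\overline Hx^{2-2\alpha}. \]
Finally, $H_\rho=0$ unless $D_\rho=x$ or $\rho=\zeta$. Hence
\[ \overline H\le f(x)\big(\hP(D_\rho=x)+\hP(\rho=\zeta)\big)\le f(x)\,\hP(D_\rho=x)+C_2x^2\overline H, \]
where $C_2$ depends on neither $x$ nor $\delta$. Fix $x$ with $C_2x^2\le1/2$. Then $\hP(D_\rho=x)\ge c\,\delta^\alpha$, and \eqref{sub} gives $\hE[Z_\rho-Z_0]\ge c\,x^3\delta^\alpha-\delta$. Since $\alpha<1$, the result follows for small $\delta$. \qed

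\subsection{Proofs of the results in Section \ref{sec_adm}}

We begin with three observations.

\smallskip\noindent{\it Switching.} Given $\hP^\mu$, $\theta\in\cT$ and $u\in U$, the control that equals $\mu$ up to $\theta(X^\mu)$ and $u$ afterwards defines a prior that agrees with $\hP^\mu$ on $\cF_\theta$.

\smallskip\noindent{\it Exit times.} For $0<a\le1$ let $\zeta_a:=\inf\{t\ge\tau^*:|B_t-B_{\tau^*}|^2+t-\tau^*\ge a^2\}\wedge T$. Let $A\in\cF_{\tau^*}$ be contained in $\{\tau^*+a^2\le T\}$, with $\hP(A)>0$. It\^o's formula for $|B_t-B_{\tau^*}|^2$ gives
\begin{equation}\label{exit2}
a^2\,\hP(\theta=\zeta_a\,|\,A)\le C\,\hE_\hP[\theta-\tau^*\,|\,A],\qquad\tau^*\le\theta\le\zeta_a,
\end{equation}
where $C$ depends only on $d$ and the bounds for $b$ and $U$.

\smallskip\noindent{\it Localization.} We will apply Section \ref{sec_est} under $\hP(\cdot|A)$, with $A\in\cF_{\tau^*}$ and time counted from $\tau^*$. Stopping times of the augmented filtration agree a.s.\ with rules, and we extend them by $\tau^*$ off $A$. Thus \eqref{constraint} implies the same constraint under $\hP(\cdot|A)$, with $\delta/\hP(A)$ in place of $\delta$.

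\pf{Theorem \ref{thm_inad}} {\bf1)} Choose a neighborhood $N$ of $(t,x)$ and $a>0$ so small that, on $A_N$, we have $\tau^*+a^2\le T$ and $\cL^ug(s,B_s)>0$ for $s\in[\tau^*,\zeta_a]$. By reachability and switching, there is a prior $\hP$ with $\hP(A_N)>0$ whose volatility after $\tau^*$ is $u$. Let $\rho:=\zeta_a$ on $A_N$ and $\rho:=\tau^*$ elsewhere. For $\tau^*\le\theta\le\rho$,
\[ \hE_\hP[Z_\theta-Z_{\tau^*}]\ge\hE_\hP[Y_\theta-Y_{\tau^*}]=\hE_\hP\int_{\tau^*}^\theta\cL^ug(s,B_s)\,ds\ge0, \]
with strict inequality at $\theta=\rho$. Corollary \ref{cor_red} (2) applies.

\st{2)} We first show that, for $g$ of class $C^{1,2}$ near $(T,x)$,
\begin{equation}\label{claim}
\cL^ug(T,x)<0\ \text{ for some }u\in U\quad\Longrightarrow\quad v=g\ \text{ near }(T,x).
\end{equation}
Choose $a\le1$ such that $\cL^ug\le-c$ on $[T-a,T]\times\{|x'-x|\le2a\}$. Start the equation at $(t,x')$, where $T-t\le a$ and $|x'-x|\le a$, with the constant control $u$. Let $\zeta$ be the first time the solution $X$ is at distance $a$ from $x'$, capped at $T$. As $g$ is bounded and uniformly continuous, there is a function $\varpi$ with $\varpi(0+)=0$ such that every stopping time $\tau$ satisfies
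\[ \hE[g(\tau,X_\tau)]-g(t,x')\le-c\,\hE[\tau\wedge\zeta-t]+\varpi(T-t)\,\hP(\zeta<\tau). \]
As in \eqref{exit2}, $a^2\hP(\zeta<\tau)\le C\hE[\tau\wedge\zeta-t]$. So the right side is nonpositive when $T-t$ is small, which proves \eqref{claim}.

A first contact at a positive time cannot occur in the relative interior of $\{v=g\}$. Hence the reachable points $(t_n,x_n)$ and \eqref{claim} rule out $\cL^ug(T,x)<0$. It follows that $\cL^ug(T,x)>0$ for some $u$, and part (1) applies at $(t_n,x_n)$ for large $n$. \qed

\pf{Theorem \ref{thm_exp}} Let $O\subset(0,T)\times\hR^d$ be a small closed ball around $z_0$. On $O$, the norm $|\nabla\psi|$ is bounded below, and $v>g$ exactly where $\psi>0$. Moving in the direction $\pm\nabla\psi(z_0)$, we see that every $z\in O$ is within distance $C|\psi(z)|$ of a point of $\Sigma$ at which the hypothesis on $k$ holds. Choose $N$ inside $O$ and $a>0$ so small that, on $A_N$, we have $\tau^*+a^2\le T$ and $(t,B_t)\in O$ for $t\in[\tau^*,\zeta_a]$.

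On $A_N$ put $D_t:=\psi(t,B_t)$ and $\zeta:=\zeta_a$. Then $D_{\tau^*}=0$, because $\psi\le0$ at the first contact and $\psi>0$ just before it. Under any prior,
\[ d\qD_t=|\widehat\mu_t\nabla\psi|^2dt,\qquad m_t=\frac{\cL^{\widehat\mu_t}\psi}{|\widehat\mu_t\nabla\psi|^2},\qquad k_t=k\big((t,B_t),\widehat\mu_t\big). \]
Suppose that after $\tau^*$ the volatility stays in a fixed compact set $U'\subset U$. Then $m$ is bounded, $d\qD\ge c\,dt$, and $k(\cdot,u)$ is Lipschitz uniformly in $u\in U'$. By regularity and \eqref{exit2}, conditions \eqref{contact} and \eqref{exit} hold under $\hP(\cdot|A_N)$, with a constant $L$ that does not depend on the prior.

\st{1)} Take $U'=U$. After enlarging $L$ we have $k_t\ge\kappa-L|D_t|$, and $k_t\ge\kappa/2$ if $O$ is small. Let $\ell(\tau)\le\delta$ and $Z_\tau=Y_\tau$. By Theorem \ref{thm_red}, $\tau$ satisfies \eqref{constraint} under every $\hP$. If $\hP(A_N)>0$, Proposition \ref{prop_up} with $\Gamma=2\sup|g|$ gives
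\[ \hE_\hP[\one_{A_N}(Y_\tau-Y_{\tau^*})]\le C\,\hP(A_N)\big(\delta/\hP(A_N)\big)^{\alpha(\kappa)}\le C\delta^{\alpha(\kappa)}. \]

\st{2)} Take $U'=\{u\}$ and a prior $\hP$ with $\hP(A_N)>0$ whose volatility after $\tau^*$ is $u$. After enlarging $L$ we have $k_t\le\kappa+L|D_t|$. For $\delta\le\delta_0$, Proposition \ref{prop_low} gives a rule $\rho$, equal to $\tau^*$ off $A_N$, that satisfies \eqref{constraint} and $\hE_\hP[Z_\rho-Z_{\tau^*}]\ge c\,\hP(A_N)\delta^{\alpha(\kappa)}$. Corollary \ref{cor_red} (2) yields the lower bound for $\delta\le\delta_0$, and monotonicity extends it to $\delta\le1$. The same corollary shows that $G\ge G_{A_N}$, since setting $\rho=\tau^*$ off $A_N$ preserves \eqref{constraint}. \qed

\subsection{Proofs of the results in Section \ref{sec_put}}

\pf{Theorem \ref{thm_put}} By (F1) and the It\^o--Krylov formula, the drift of $e^{-rt}V(t,X_t)$ under any prior is
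\begin{equation}\label{drift}
e^{-rt}\Big(\tfrac12(\widehat\mu_t^2-\lo^2)(V_{xx}-V_x)(t,X_t)-r\one_{\{X_t<\beta(t)\}}\Big)dt .
\end{equation}
In the continuation region, \eqref{BS} gives $\frac12\lo^2(V_{xx}-V_x)\ge rV>0$. Thus the process is a submartingale until it next meets $Y$, and it is a supermartingale while the volatility is $\lo$. This holds from every starting point, so $Z_t=e^{-rt}V(t,X_t)$. It also gives (A0) and (A1) directly, and (A2) by switching to $\lo$ at $\theta$.

Put $\kappa:=\lo^2/\sigma^2$ and, in terms of the log-price,
\[ \psi(t,x):=\frac{\sqrt r}{\lo}\,e^{-rt/2}\big(x-\beta(t)\big). \]
By (F2) and Lemma \ref{lem_put}, every point $(t,\beta(t))$ with $0<t<T$ is regular. For $x<0$ we have $\cL^ug=-re^{-rt}$, and therefore
\[ k(z,u)=\lo^2/u^2 . \]

\st{1)} {\it We apply Proposition \ref{prop_up} on dyadic intervals of time to maturity.}

We may assume that $Z_\tau=Y_\tau$. Let $\hP=\hP^\mu$ and $\delta:=\ell(\tau)$. By Theorem \ref{thm_red}, $\delta\ge0$ and $\tau$ satisfies \eqref{constraint}. Since $\alpha<1/2$, we can fix $\eta>0$ with $(1+2\eta)\alpha<1/2$. For $j\ge1$ set
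\[ h_j:=2^{-j}T,\qquad A_j:=\{h_j<T-\tau^*\le2h_j\},\qquad a_j:=c_1h_j^{1/2+\eta}. \]
Here $c_1$ is so small that $a_j\le1$, $a_j^2\le h_j/2$ and $a_j\le c_\eta(h_j/2)^{1/2+\eta}$ for all $j$, with $c_\eta$ from Lemma \ref{lem_put}. Below, constants do not depend on $j$, $\mu$ or $\tau$.

Fix $j$ with $\hP(A_j)>0$. On $A_j$ let $D_t:=\psi(t,X_t)$ and $\zeta:=\zeta_{a_j}$. Since $X_0>\beta(0)$, we have $X_{\tau^*}=\beta(\tau^*)$. For $t\in[\tau^*,\zeta]$ we have $T-t\ge h_j/2$ and, as $\beta$ is nondecreasing,
\[ X_t-\beta(t)\le X_t-X_{\tau^*}\le a_j . \]
Lemma \ref{lem_put} shows that $X_t<0$ on this interval and that \eqref{contact} holds with $L=C/a_j$. Since $d\qD\ge re^{-rT}dt$, \eqref{exit2} gives \eqref{exit} with such an $L$. Moreover $k_t=\lo^2/\widehat\mu_t^2\ge\kappa$. The drift of $D$ is
\[ \Big(-\frac r2D_t+\frac{\sqrt r}{\lo}e^{-rt/2}\big(r-\tfrac12\widehat\mu_t^2-\beta'(t)\big)\Big)dt . \]
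As $\beta'\ge0$ and $|D|\le C$, we get $m\le C\le L$. Finally, $g$ is Lipschitz and $T-\tau^*\le2h_j$, so we may take $\Gamma=C\sqrt{h_j}$. Proposition \ref{prop_up} under $\hP(\cdot|A_j)$ gives
\[ \hE_\hP[\one_{A_j}(Y_\tau-Y_{\tau^*})]\le C\,\hP(A_j)\sqrt{h_j}\,\Big(\frac{\delta}{a_j^2\,\hP(A_j)}\Big)^\alpha\le C\,h_j^{1/2-(1+2\eta)\alpha}\,\delta^\alpha . \]
These bounds are summable in $j$. The sets $A_j$ partition $\{\tau^*<T\}$, and $\tau=\tau^*$ on $\{\tau^*=T\}$. This proves (1).

\st{2)} Since $\hP^\sigma(0<\tau^*<T)>0$, there is a point $z_0=(t_0,\beta(t_0))$ with $0<t_0<T$ all of whose neighborhoods $N$ satisfy $\hP^\sigma(A_N)>0$. The proof of Theorem \ref{thm_exp} (2) applies with $u=\sigma$ and $\hP=\hP^\sigma$. By \eqref{gain} and \eqref{red}, the resulting rule $\rho^\hP$ has the properties in (2). Using $\delta/2$ in place of $\delta$ and delaying as in Remark \ref{rem_raw}, we obtain a member of $\cT$.

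\st{3)} {\it The loss after $\tau^*$ can be paid from the surplus earned before $\tau^*$.}

Let $\hP=\hP^\sigma$. By \eqref{drift}, on $[0,\tau^*]$ the process $Z-Z_0$ is the sum of a martingale and an increasing process $\Theta$, both starting at $0$, with $\Theta_{\tau^*}>0$ a.s. With $N$ as in part 2, choose $\delta\in(0,\delta_0]$ so that $A:=A_N\cap\{\Theta_{\tau^*}\ge\delta\}$ has positive probability. Let $\rho$ be given by Proposition \ref{prop_low} under $\hP(\cdot|A)$, with $\rho=\tau^*$ off $A$. For a rule $\theta\le\rho$, the event $\{\theta>\tau^*\}$ belongs to $\cF^+_{\tau^*}$ and is contained in $A$. Hence
\[ \hE_\hP[Z_\theta]\ge\hE_\hP[Z_{\theta\wedge\tau^*}]-\delta\,\hP(\theta>\tau^*)=Z_0+\hE_\hP[\Theta_{\theta\wedge\tau^*}]-\delta\,\hP(\theta>\tau^*)\ge Z_0 . \]
By Theorem \ref{thm_red} with $\nu=0$, the rule $\rho^\hP$ is optimal. By \eqref{gain}, $\hE_\hP[Y_{\rho^\hP}]\ge\hE_\hP[Z_\rho]>\hE_\hP[Y_{\tau^*}]$. \qed

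\pf{Proposition \ref{prop_sq}} We use the price $s$ as coordinate. For $s<1$,
\[ \cL^ug=e^{-rt}\big((u^2+r)s^2-r\big), \]
which is strictly increasing in $u$. Let $s_*:=\sqrt{r/(r+\lo^2)}<1$ and $t<T$. If $s_*<s<1$, then $\inf_u\cL^ug$ is positive near $(t,s)$, so $v>g$ there. If $s\ge1$, then $v>0=g$, because by convexity $v$ is at least the discounted European price at volatility $\lo$. So a contact before $T$ requires $s\le s_*$.

Fix $s_1\in(0,s_*)$. By \eqref{claim} with $u=\lo$, we have $v=g$ at $(t,s_1)$ for $t$ near $T$. For small $h$, with positive probability under $\hP^{\lo}$, the price stays above $1$ until $T-h$ and then hits $s_1$ before $T-h/2$. Hence $[T-h,T-h/2]\times[s_1,s_*]$ contains a reachable point. As $h\downarrow0$, a subsequence of these points converges to some $(T,s)$ with $s\in[s_1,s_*]$. Theorem \ref{thm_inad} (2) applies. \qed

\appendix
\section{Appendix: A Technical Lemma}

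\begin{lemm}\label{lem_put}
For every $\eta>0$ there are $c_\eta,C>0$ with the following property. If $0\le t<T$, $h=T-t$ and $0\le\xi\le c_\eta h^{1/2+\eta}$, then $x:=\beta(t)+\xi$ is negative and
\[ \Big|V(t,x)-(1-e^x)-\frac r{\lo^2}\,\xi^2\Big|\le C\,h^{-1/2-\eta}\,\xi^3 . \]
\end{lemm}

\noindent{\bf Proof:} {\bf1)} We first show that
\begin{equation}\label{theta}
0\le-V_t(t,x)\le C\,h^{-1/2-\eta}\,\xi\qquad\text{for }0<\xi\le\sqrt h .
\end{equation}
Let $X$ be a Brownian motion with drift $r-\lo^2/2$ and volatility $\lo$, started at $x$, and let $\Lambda$ be its local time at $0$. By Tanaka's formula, the finite variation part of $e^{-rs}(1-e^{X_s})^+$ has differential at most $\frac12d\Lambda_s$.

Let $\tau$ be the optimal exercise time for the horizon $h$, and let $\tau'$ be the hitting time of the constant level $\beta(t)$. Then $\tau\le\tau'$, because $\beta$ is nondecreasing. Using $\tau\wedge(h-\e)$ for the horizon $h-\e$, we get
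\[ V(t,x)-V(t+\e,x)\le\frac12\,\hE\int_{h-\e}^h\one_{\{s<\tau'\}}d\Lambda_s=\frac{\lo^2}2\int_{h-\e}^hp_s(x,0)\Big(1-e^{-2\xi|\beta(t)|/(\lo^2s)}\Big)ds . \]
Here $p$ is the transition density of $X$, and the integrand is the transition density of $X$ killed at $\tau'$. Dividing by $\e$ and letting $\e\downarrow0$ gives
\[ -V_t(t,x)\le p_h(x,0)\,\frac{|\beta(t)|}h\,\xi . \]
By (F3), as $h\downarrow0$ we have $|x|=(1+o(1))\lo\sqrt{h\log(1/h)}$ uniformly in $0\le\xi\le\sqrt h$. Hence $p_h(x,0)=h^{o(1)}$ and $|\beta(t)|/h=h^{-1/2+o(1)}$. Both factors are bounded when $h$ is bounded away from $0$. This proves \eqref{theta}.

\st{2)} By (F2) and (F3), $|\beta(t)|\ge c\sqrt h$ for all $t<T$. So for small $c_\eta$, the range of $\xi$ in the lemma satisfies $x<0$ and $\xi\le\sqrt h$. In this range, \eqref{BS} shows that $f:=V-(1-e^x)$ solves
\[ \tfrac12\lo^2f_{xx}=r-V_t-\big(r-\tfrac12\lo^2\big)f_x+rf,\qquad f=f_x=0\ \text{ at }\xi=0 . \]
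The functions $f$ and $f_x$ are bounded for $x<0$, and $V_t$ is bounded in this range by \eqref{theta}. Thus $|f_{xx}|\le C$, and so $|f|+|f_x|\le C\xi$. Returning to the equation, we find $|f_{xx}-2r/\lo^2|\le Ch^{-1/2-\eta}\xi$. Integrating twice in $\xi$ completes the proof. \qed

\end{document}
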